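# A CHARACTERIZATION OF $L^s$-LIPSCHITZ STABILITY FOR OPTIMAL CONTROL OF THE DIFFUSION COEFFICIENT IN PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Parametric problems are studied in which the control is the time-independent diffusion coefficient of a semilinear parabolic equation with homogeneous Neumann condition. The control obeys pointwise bounds, and its gradient is not penalized. The data and the reference control are Hölder continuous, and the perturbations include linear terms in the cost. For each $2\le s<\infty$, it is proved that locally unique, uniformly Hölder continuous solutions exist and are Lipschitz stable in $L^s$ if and only if two conditions hold. One is the usual coercivity. The other is the inequality $\lambda_->(1-2/s)^2\lambda_+$ for the extreme eigenvalues of an explicit matrix, at the points where a bound is active with zero multiplier. If coercivity holds and the reference control is a global solution with quadratic growth, the perturbed solutions are global as well.

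## 1 Introduction

Second order conditions in optimal control are formulated in $L^2$, and it is in $L^2$ that they yield stability. Nonlinear problems call for stronger norms. A basic question of stability analysis is therefore how far the $L^2$-estimate can be improved, and under what additional conditions.

For semilinear parabolic equations with the control in the lower order terms, Malanowski and Tröltzsch [22] showed that no additional condition is needed. Coercivity gives Lipschitz stability in $L^\infty$, and it is necessary when the perturbations are rich enough. Their work builds on Robinson's theorem [26] and on the characterization for ODEs in [14]; see [25] for later results on full stability. Sufficiency in [22] rests on the smoothing of the control-to-state mapping, and necessity on its compactness.

Neither argument is available when the control enters the *principal part* of the equation, as it does in material design and coefficient identification. The second derivative of the cost is then a singular integral operator of order zero. Moreover, optimal coefficients need not exist [23], which is often remedied by restricting their gradients [11]. Without such restrictions, second order necessary conditions for elliptic problems were derived in [21], and the elliptic control-to-state mapping on $L^s$ is studied in [1].

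In this paper the question is answered for the operator $y_t-\operatorname{div}(u(x)\nabla y)$. The answer involves the matrix
$$M(x)=\int_0^T\Big(\mathcal H^0_{uu}\,I+\frac{\nabla y_0\otimes\nabla p_0+\nabla p_0\otimes\nabla y_0}{u_0}\Big)dt, \tag{1.1}$$
formed from the Hamiltonian and the reference control, state and adjoint state. Let $\lambda_-(x)$ and $\lambda_+(x)$ be its extreme eigenvalues, and let $Z$ be the set where a bound is active with zero multiplier. We show that Lipschitz stability in $L^s$, $2\le s<\infty$, in the sense of property (LC$_s$) below, holds exactly when coercivity holds and
$$s<s_*:=\min_{x\in Z}\ \frac{2}{1-\sqrt{\lambda_-(x)/\lambda_+(x)}}. \tag{1.2}$$
The formula is the same in all dimensions $N\ge2$, and every value of $s_*$ in $(2,\infty)$ occurs in tracking problems. For $s>s_*$, Lipschitz stability fails even if the perturbations are measured in a Hölder norm. In particular, the $L^\infty$-theorem of [22] breaks down as soon as $M$ is not scalar at one point of $Z$. We also show that, under coercivity, global optimality with quadratic growth survives perturbations, so that the perturbed problems are solvable without relaxation.

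The main observation is that the symbol of the second derivative is a quotient of two quadratic forms. Locally, the optimality system is thus an equation which switches between two elliptic operators. This gives access to tools from other fields.

- De Giorgi's theorem applies to such equations, as in the work of Brezis and Evans [8]; see also [10].
- The sharp bound for second order Riesz transforms [4, 5, 24], a consequence of Burkholder's inequality [9], gives the sufficiency of (1.2). The exponent has the form known from planar quasiconformal mappings [2].
- For necessity we adapt Faraco's staircase laminates [15, 3]. Related constructions for multipliers appear in [7, 16].

The fixed point argument in two norms follows an idea of Dontchev and Hager [13]. The splitting of variations in Theorem 5.3 is in the spirit of [6, 18].

We assume throughout that the reference control is Hölder continuous. Time-dependent coefficients and other boundary conditions are not treated.

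Section 2 introduces the problem, and Section 3 describes the second derivative. Section 4 contains the estimates for accessory problems. Sufficiency is proved in Section 5 and necessity in Section 6, which ends with the characterization.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$ and outward normal $\nu$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ or $L^s(Q)$, and $(\cdot,\cdot)$ for the integral of a product over $\Omega$. The norm of $C^\beta=C^\beta(\bar\Omega)$ or of $C^{\beta,\beta/2}(\bar Q)$ is $|\cdot|_\beta$. Further,
$$\|z\|_{1,s}=\|z\|_s+\|\nabla z\|_s,\qquad |z|_{1+\beta}=|z|_\beta+|\nabla z|_\beta .$$

Fix $0<\sigma<\theta<1$. The parameters are $h$, which varies near a point $h_0$ of a Banach space $H$, and $g\in C^\sigma$. Consider the problem

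**(P$_{h,g}$)** Minimize $\displaystyle \mathcal J_{h,g}(u)=\int_Q\psi(x,t,y,u,h)\,dxdt-(g,u)$ over
$$\mathcal U=\{u\in L^\infty(\Omega)\mid r^a\le u\le r^b\},$$
where
$$y_t-\operatorname{div}(u\nabla y)+a(x,t,y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=\chi. \tag{2.1}$$

The term $(g,u)$ takes the place of the strong dependence condition of [22]. We assume:

**(A1)** $\Gamma$ is of class $C^3$, and $\chi\in C^{1,\theta}(\bar\Omega)$ with $\partial_\nu\chi=0$. The bounds belong to $C^\theta$, and $0<r^a<r^b$ on $\bar\Omega$.

**(A2)** The functions $a,\psi$ are measurable in $t$ and of class $C^3$ in $(y,u)$, and $a_y$ is bounded below. On bounded sets of $(y,u)$, their $(y,u)$-derivatives of orders $0$ to $3$ are bounded, and those of orders $0$ to $2$ are $\theta$-Hölder continuous in $x$, uniformly in the other variables. With respect to the corresponding norms, $a$ and $\psi$ are Lipschitz functions of $h$.

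By monotonicity and the maximum principle, (2.1) has a unique bounded weak solution, with a bound independent of $u$ and $h$. We need three standard estimates for
$$z_t-\operatorname{div}(k\nabla z+F)+cz=f,\qquad (k\nabla z+F)\cdot\nu=0,\qquad z(0)=0, \tag{2.2}$$
where $k\in\mathcal U$ and $c$ is bounded; see [19, Ch. III], [12] and [20, Chs. IV, VI]. The reflection in Section 3 reduces their boundary versions to the interior ones.

**(R1)** $\|z\|_{1,2}\le C(\|F\|_2+\|f\|_2)$. For $s>N$, $\ \|z\|_\infty\le C\operatorname{ess\,sup}_t(\|F(t)\|_s+\|f(t)\|_s)$.

**(R2)** If $k\in C^\beta$ and $2\le s<\infty$, then $\|z\|_{1,s}\le C(\|F\|_s+\|f\|_s)$.

**(R3)** If $k\in C^\beta$, $0<\beta\le\theta$, and $F\cdot\nu=0$ on $\Sigma$, then $|z|_{1+\beta}\le C(|F|_\beta+\|f\|_\infty)$. For the initial value $\chi$, its $C^{1,\beta}$-norm is added on the right.

The constants are uniform for $k\in\mathcal U$ in (R1), and for bounded $|k|_\beta$ in (R2) and (R3).

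Let $\mathcal H=\psi-pa$ be the Hamiltonian. The adjoint state $p$ and the gradient $\mathcal G$ are defined by
$$-p_t-\operatorname{div}(u\nabla p)=\mathcal H_y,\quad\partial_\nu p=0,\quad p(T)=0,\qquad \mathcal G(u,h)=\int_0^T(\mathcal H_u-\nabla y\cdot\nabla p)\,dt .$$
For $u,\bar u\in\mathcal U$ put $v=u-\bar u$ and $Y=y-\bar y$. Testing the difference of the state equations with $\bar p$ gives
$$\mathcal J_{h,g}(u)-\mathcal J_{h,g}(\bar u)=(\mathcal G(\bar u,h)-g,v)+\int_Q\big[\Theta(Y,v)\cdot(Y,v)-v\nabla\bar p\cdot\nabla Y\big], \tag{2.3}$$
where $\Theta=\int_0^1(1-\tau)D^2_{(y,u)}\mathcal H(\bar y+\tau Y,\bar u+\tau v,\bar p,h)\,d\tau$. In particular, $\mathcal G-g\in L^1(\Omega)$ represents the derivative of the cost along segments in $\mathcal U$.

Let $\mathcal N(u)$ be the set of functions which are $\le0$ where $u<r^b$ and $\ge0$ where $u>r^a$. A control is *stationary* if $g-\mathcal G(u,h)\in\mathcal N(u)$. Our last assumption is:

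**(A3)** $u_0\in\mathcal U\cap C^\theta$ is stationary for (P$_{h_0,0}$).

Conditions (A1)–(A3) are in force from now on. The index $0$ marks evaluation at the reference point. By (R3), $|y_0|_{1+\theta}$ and $|p_0|_{1+\theta}$ are finite, so $w_0:=\mathcal G(u_0,h_0)\in C^\theta$.

For $v\in L^2(\Omega)$ let $z,q$ solve
$$\begin{aligned} z_t-\operatorname{div}(u_0\nabla z+v\nabla y_0)+a^0_yz&=-a^0_uv,& z(0)&=0,\\ -q_t-\operatorname{div}(u_0\nabla q+v\nabla p_0)+a^0_yq&=\mathcal H^0_{yy}z+\mathcal H^0_{yu}v,& q(T)&=0,\end{aligned} \tag{2.4}$$
with zero normal flux. The second derivative of the cost is the operator
$$\mathcal Kv=\int_0^T\big(\mathcal H^0_{uu}v+\mathcal H^0_{uy}z-a^0_uq-\nabla p_0\cdot\nabla z-\nabla y_0\cdot\nabla q\big)dt. \tag{2.5}$$
It is bounded in $L^s(\Omega)$ for $2\le s<\infty$, by (R2). Testing the equations (2.4) against each other shows that it is symmetric, with
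$$(v,\mathcal Kv)=\int_Q\big(\mathcal H^0_{yy}z^2+2\mathcal H^0_{yu}zv+\mathcal H^0_{uu}v^2-2v\nabla p_0\cdot\nabla z\big). \tag{2.6}$$

Put $\mathcal U_\rho=\{u\in\mathcal U\mid\|u-u_0\|_\infty\le\rho\}$ and $\mathcal U_\rho^R=\{u\in\mathcal U_\rho\mid|u|_\beta\le R\}$. The property to be characterized is the following.

**(LC$_s$)** There exist $\rho_1,\rho_2,\ell,R>0$ and $\beta\in(0,\sigma]$ such that, for $\|h-h_0\|+|g|_\sigma\le\rho_1$, problem (P$_{h,g}$) has exactly one stationary control $u_{h,g}$ in $\mathcal U_{\rho_2}$. It is a local solution in $L^\infty$, it satisfies $|u_{h,g}|_\beta\le R$, and
$$\|u_{h',g'}-u_{h'',g''}\|_s\le\ell\,(\|h'-h''\|+\|g'-g''\|_s). \tag{2.7}$$

**LEMMA 2.1** *Fix $0<\beta\le\theta$, $R>0$ and $2\le s<\infty$. Let $\|h-h_0\|\le\rho$ and $\bar u\in\mathcal U^R_\rho$. Then $\mathcal G(\bar u,h)$ is bounded in $C^\beta$ and Lipschitz in $h$ with values in $C^\beta$, uniformly in $\bar u$. As $\rho\to0$, the functions $\bar y,\bar p,\nabla\bar y,\nabla\bar p,\mathcal G(\bar u,h)$ tend uniformly to their reference values. Moreover, with $v=u-\bar u$,*
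$$|\mathcal G(\bar u,h)-w_0-\mathcal K(\bar u-u_0)|_\beta=o(1), \tag{2.8}$$
$$\|\mathcal G(u,h)-\mathcal G(\bar u,h)-\mathcal Kv\|_s=o(1)\|v\|_s\quad\text{for }u\in\mathcal U^R_\rho, \tag{2.9}$$
$$(\mathcal G(u,h)-\mathcal G(\bar u,h)-\mathcal Kv,\,v)=o(1)\|v\|_2^2\quad\text{for }u\in\mathcal U_\rho, \tag{2.10}$$
*uniformly in $h,\bar u,u$.* ◇

**Proof** The first assertion follows from (A2) and (R3) with $k=\bar u$ and $F=0$.

For $u\in\mathcal U_\rho$, the difference $y-y_0$ solves (2.2) with $k=u$, $F=(u-u_0)\nabla y_0$ and $f=O(\rho)$. By (R1) it tends to zero uniformly, and then so does $p-p_0$. If $u\in\mathcal U^R_\rho$, then (R3) and interpolation give uniform convergence of the gradients.

The differences $Y=y-\bar y$ and $P=p-\bar p$ satisfy
$$\begin{aligned}&Y_t-\operatorname{div}(u\nabla Y+v\nabla\bar y)+\tilde a_yY=-\tilde a_uv,\\ &-P_t-\operatorname{div}(u\nabla P+v\nabla\bar p)+\tilde a_yP=\tilde{\mathcal H}_{yy}Y+\tilde{\mathcal H}_{yu}v,\\ &\mathcal G(u,h)-\mathcal G(\bar u,h)=\int_0^T\big(\tilde{\mathcal H}_{uu}v+\tilde{\mathcal H}_{uy}Y-\tilde a_uP-\nabla\bar p\cdot\nabla Y-\nabla\bar y\cdot\nabla P-\nabla Y\cdot\nabla P\big)dt,\end{aligned}$$
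where a tilde denotes the mean along the segment between the two triples. Apart from the term $\nabla Y\cdot\nabla P$, these are (2.4) and (2.5) with coefficients changed by $o(1)$ in $L^\infty$. Hence (R2) with $k=u_0$ gives
$$\|Y-z\|_{1,s}+\|P-q\|_{1,s}=o(1)\|v\|_s,$$
provided $s=2$ or $u\in\mathcal U^R_\rho$. The extra term is estimated by $\|\nabla Y\|_\infty=o(1)$ for (2.9), and by $\|v\|_\infty\le2\rho$ for (2.10).

For (2.8) we may take $h=h_0$. Use the same formulas with base point $u_0$ and with $u\in\mathcal U^R_\rho$. A product of two factors, each bounded in a Hölder norm and uniformly $o(1)$, is $o(1)$ in that norm. Now $Y-z$ solves (2.2) with $k=u_0$, $F=v\nabla Y$ and $\|f\|_\infty=o(1)$. Thus $|Y-z|_{1+\beta}=o(1)$ by (R3), and likewise $|P-q|_{1+\beta}=o(1)$. The remaining terms, such as $\nabla Y\cdot\nabla P$ and $(\tilde{\mathcal H}_{uu}-\mathcal H^0_{uu})v$, are products of the same kind for each $t$. □

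## 3 Local structure of the second derivative

We cover $\bar\Omega$ by finitely many charts. One is $\Omega$ itself, with Cartesian coordinates. Near $\Gamma$ we use coordinates of the nearest boundary point, together with $x_N=\operatorname{dist}(x,\Gamma)$.

Let $\Xi$ be the Jacobian of a chart, $A(x)=\Xi\Xi^\top$, and let $\vartheta$ be the volume density. The first equation in (2.4) becomes
$$\vartheta\,(z_t+a^0_yz+a^0_uv)=\operatorname{div}\big(\vartheta A(x)(u_0\nabla z+v\nabla y_0)\big). \tag{3.1}$$
In a boundary chart $A_{iN}=\delta_{iN}$. There we extend $A$, $\vartheta$ and all scalar functions evenly in $x_N$. Splitting test functions into even and odd parts shows that (3.1), and the equation for $q$, hold across $\{x_N=0\}$. Since $\partial_\nu y_0=\partial_\nu p_0=0$, the extended gradients $\nabla y_0,\nabla p_0$ are still of class $C^{\theta,\theta/2}$.

Below, $\mathcal B_r=\mathcal B_r(x_0)$ is a ball of radius $r\le1$ contained in an extended chart, with $x_0\in\bar\Omega$. For some $r_0>0$, every $x_0$ is the center of such a ball of radius $r_0$. Put
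$$A=A(x_0),\qquad B=\Xi(x_0)M(x_0)\Xi(x_0)^\top ,\qquad A:D^2=\sum A_{ij}\partial_i\partial_j .$$
Let $L$ be the Fourier multiplier with symbol $B\xi\cdot\xi/A\xi\cdot\xi$. The range of this symbol is $[\lambda_-(x_0),\lambda_+(x_0)]$. Finally, set
$$v^\sharp(x)=|v(x)|+\|(z,q,\nabla z,\nabla q)(x,\cdot)\|_{L^2(0,T)}.$$
By (R2), $\|v^\sharp\|_s\le C\|v\|_s$ for $2\le s<\infty$.

**LEMMA 3.1** *For $v\in L^s(\Omega)$, $2\le s<\infty$, there is a matrix field $E$, linear in $v$, such that*
$$A:D^2(\mathcal Kv)=B:D^2v+\sum\partial_i\partial_jE_{ij}\ \text{ in }\mathcal B_r,\qquad\|E\|_{L^s(\mathcal B_r)}\le Cr^{\theta/4}\|v^\sharp\|_{L^s(\mathcal B_r)}. \tag{3.2}$$
*The constant is independent of $x_0$ and $r$.* ◇

**Proof** Put $b(t)=A\nabla y_0(x_0,t)$ and $c(t)=A\nabla p_0(x_0,t)$. Mollify $c$ at the scale $\sqrt r$, and cut it off within that distance of $0$ and $T$. This gives $\eta\in C_c^\infty(0,T)^N$ with
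$$\|\eta-c\|_{L^2(0,T)}\le Cr^{\theta/4},\qquad|\eta|\le C,\qquad|\eta'|\le Cr^{-1/2}.$$
Let $W_k=\int_0^T\eta_kz\,dt$. Multiply (3.1) by $\eta_k/\vartheta(x_0)$, integrate by parts in $t$, and freeze the coefficients of the flux. We get
$$\operatorname{div}\Big(u_0(x_0)A\nabla W_k+v\int_0^Tc_kb\,dt\Big)=\operatorname{div}E_k+f_k,$$
where
$$|E_k|\le Cr^{\theta/4}v^\sharp,\qquad|f_k|\le Cr^{-1/2}v^\sharp. \tag{3.3}$$
Call a distribution $\sum_k\partial_k(\operatorname{div}E_k+f_k)$ satisfying (3.3) an *error*. Apply $\partial_k$ and sum over $k$. Since $\sum\partial_kW_k$ differs from $\int A(x)\nabla p_0\cdot\nabla z\,dt$ by at most $Cr^{\theta/4}v^\sharp$, we obtain
$$-A:D^2\int_0^TA(x)\nabla p_0\cdot\nabla z\,dt=\frac1{u_0(x_0)}\Big(\int_0^Tc\otimes b\,dt\Big):D^2v+\text{error}.$$
The equation for $q$ gives the same formula for the last term of (2.5), with $b$ and $c$ interchanged.

In the first three terms of (2.5), freezing the coefficients at $x_0$ produces errors. The first term then contributes $(\int\mathcal H^0_{uu}(x_0,t)dt)\,A:D^2v$. The other two have gradients bounded by $Cv^\sharp$, so they contribute errors. The principal terms add up to $B:D^2v$.

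Finally, write $f_k=\partial_1F_k$, integrating from the hyperplane through $x_0$. Then $\|F_k\|_{L^s(\mathcal B_r)}\le r\|f_k\|_{L^s(\mathcal B_r)}$, and (3.2) follows. □

By an *$r$-cover* we mean finitely many balls $\mathcal B_r(x_i)$ whose halves cover $\bar\Omega$ and whose overlap is bounded independently of $r$. It comes with cutoffs $\varphi_i\in C^\infty_c(\mathcal B_r(x_i))$, $0\le\varphi_i\le1$, equal to one on the half balls. Cartesian coordinates are used for balls contained in $\Omega$.

**COROLLARY 3.2** *Let $2\le s<\infty$.*

*(a) If $v_n\rightharpoonup0$ in $L^s(\Omega)$, $\varphi\in C_c^\infty(\mathcal B_r)$ and $|\varphi|\le1$, then*
$$\|\varphi\,\mathcal Kv_n-L(\varphi v_n)\|_{L^s(\mathbb R^N)}\le Cr^{\theta/4}\|v_n^\sharp\|_{L^s(\mathcal B_r)}+o(1),$$
*with $C$ independent of $x_0,r,\varphi$.*

*(b) Let $\varphi\in L^\infty(\Omega)$ and $|\xi|=1$, and let $\zeta$ be bounded and periodic with mean zero. For $v_n(x)=\varphi(x)\zeta(n\xi\cdot x)$ we have $\|\mathcal Kv_n-(M\xi\cdot\xi)v_n\|_s\to0$.* ◇

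**Proof** (a) Multiply (3.2) by $\varphi$ and move $\varphi$ inside the derivatives:
$$(1-A:D^2)(\varphi\mathcal Kv_n)=-B:D^2(\varphi v_n)-\sum\partial_i\partial_j(\varphi E_{ij})+R_n .$$
Here $R_n$ consists of derivatives of order at most one of weakly null sequences with fixed compact support. So $R_n\to0$ in $W^{-2,s}(\mathbb R^N)$. Apply $(1-A:D^2)^{-1}:W^{-2,s}\to L^s$. The first term on the right becomes $L(\varphi v_n)-L(1-A:D^2)^{-1}(\varphi v_n)$, whose second part tends to zero for the same reason.

(b) The difference is bounded in every $L^s$, so it suffices to take $s=2$. By density we may assume that $\varphi\in C_c^\infty(\Omega)$ and that $\zeta$ is a trigonometric polynomial. For small $r$, the balls of an $r$-cover that meet $\operatorname{supp}\varphi$ are Cartesian. By Plancherel's theorem,
$$L(\varphi_iv_n)-(M(x_i)\xi\cdot\xi)\varphi_iv_n\to0\quad\text{in }L^2 .$$
Summing the squares in (a), we find that the upper limit in question is at most $Cr^{\theta/4}$. Let $r\to0$. □

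For $\omega\in C^\theta$, both results hold, with the same proofs, for $\mathcal K+\omega$ and the matrix $M+\omega I$.

## 4 Stability for accessory problems

The coercivity condition of [22] reads here:

**(AC)** There exist $\alpha,\gamma>0$ such that $(v,\mathcal Kv)\ge\gamma\|v\|_2^2$ for all $v\in L^2(\Omega)$ vanishing on $\{|w_0|>\alpha\}$.

Define the compact set
$$Z=\{x\in\bar\Omega\mid w_0(x)=0,\ u_0(x)\in\{r^a(x),r^b(x)\}\}.$$
It contains the relative boundary of the active set. So it is nonempty whenever the bounds are active somewhere but not everywhere. The new condition is:

**(PC$_s$)** (*Pinching*) $\lambda_-(x)>(1-2/s)^2\lambda_+(x)$ for all $x\in Z$.

Assume (AC) for the rest of this section. Put $\omega=\Lambda(|w_0|-\alpha/2)_+$. Splitting $v$ into its parts on $\{|w_0|>\alpha\}$ and on the complement, we see that, for large $\Lambda$,
$$(v,(\mathcal K+\omega)v)\ge\tfrac\gamma2\|v\|_2^2\quad\text{for all }v\in L^2(\Omega). \tag{4.1}$$
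Inserting the functions of Corollary 3.2(b) gives
$$M+\omega I\ge\tfrac\gamma2I\quad\text{on }\bar\Omega. \tag{4.2}$$
Thus (AC) implies (PC$_2$), and (PC$_s$) is then equivalent to (1.2). Here $s_*\in(2,\infty]$, with $s_*=\infty$ if $Z=\emptyset$.

Consider the convexified accessory problem

**(QP$_\delta$)** Minimize $\frac12(v,(\mathcal K+\omega)v)+(w_0-\delta,v)$ over $u=u_0+v\in\mathcal U$.

By (4.1), it has a unique solution $u=\mathcal S(\delta)$ for each $\delta\in L^2(\Omega)$. We have $\mathcal S(0)=u_0$ and
$$\|\mathcal S(\delta')-\mathcal S(\delta'')\|_2\le\tfrac2\gamma\|\delta'-\delta''\|_2. \tag{4.3}$$

For a function $\mu$, put $\Phi(\rho)=\min_{c\in\mathbb R}\int_{\mathcal B_\rho}|\mu-c|^2$.

**LEMMA 4.1** *Let $A,B$ be symmetric positive definite matrices, and let $\Pi$ be the projection of $\mathbb R$ onto a closed interval. Suppose that $\mu,E\in L^2(\mathcal B_r)$ and*
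$$B:D^2\Pi(\mu)+A:D^2(\mu-\Pi(\mu))=\sum\partial_i\partial_jE_{ij}\quad\text{in }\mathcal B_r. \tag{4.4}$$
*Then*
$$\Phi(\rho)\le C(\rho/r)^{N+2\beta_0}\Phi(r)+C\|E\|^2_{L^2(\mathcal B_r)}\quad\text{for }\rho\le r,$$
*where $C$ and $\beta_0>0$ depend only on $N$ and on the ellipticity bounds of $A,B$.* ◇

**Proof** We may take $r=1$ and assume that the interval contains $0$.

First let $E=0$. Let $d,e$ be difference quotients of $\Pi(\mu)$ and $\mu-\Pi(\mu)$, with the same increment. Both functions of $\mu$ are nondecreasing, so $de\ge0$. Moreover, $d,e$ are locally bounded in $H^{-1}$ and satisfy $B:D^2d+A:D^2e=0$. For $\varphi\in C_c^\infty(\mathcal B_1)$ it follows that
$$(1-B:D^2)(\varphi d)+(1-A:D^2)(\varphi e)$$
is bounded in $H^{-2}(\mathbb R^N)$. Hence $L_1(\varphi d)+\varphi e$ is bounded in $L^2$, where $L_1$ has the symbol $(1+B\xi\cdot\xi)/(1+A\xi\cdot\xi)$.

Multiplication by $\varphi d$ bounds $\varphi d$ in $L^2$, and then also $\varphi e$. Thus $\mu\in H^1_{\rm loc}$, and (4.4) reads $\operatorname{div}(\hat A\nabla\mu)=0$ with measurable $\hat A(x)\in\{A,B\}$. The assertion follows from De Giorgi's theorem.

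In general, extend $\mu$ and $E$ by zero, and put $u=\Pi(\mu)$, $n=\mu-u$. Let $f\in L^2(\mathbb R^N)$ solve $A:D^2f=\sum\partial_i\partial_jE_{ij}$, so that $\|f\|_2\le C\|E\|_2$. Since $L$ is coercive, the variational inequality
$$Lu'+n'=Lu+n-f$$
has a solution in $L^2(\mathbb R^N)$, with $u'(x)$ in the interval and $n'(x)$ in its normal cone at $u'(x)$. Monotonicity gives $\|u'-u\|_2+\|n'-n\|_2\le C\|f\|_2$. The function $\mu'=u'+n'$ has $\Pi(\mu')=u'$ and solves (4.4) with $E=0$. Comparison of $\mu$ with $\mu'$ completes the proof. □

**PROPOSITION 4.2** *If (AC) holds, there exist $\beta\in(0,\sigma]$ and $R$ such that $|\mathcal S(\delta)|_\beta\le R$ whenever $|\delta|_\beta\le1$.* ◇

**Proof** Form $B$ from $M+\omega I$. By (4.2), the exponent $\beta_0$ can be chosen independently of $x_0$. Fix $0<\beta<\min\{\beta_0,\sigma,\theta/8\}$.

Let $u=\mathcal S(\delta)$, $v=u-u_0$, and
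$$n=\delta-w_0-(\mathcal K+\omega)v\in\mathcal N(u).$$
The function $\mu=u+n$ is bounded in $L^2$, and $u(x)$ is the projection of $\mu(x)$ onto $[r^a(x),r^b(x)]$. Since $v$ is bounded, $v^\sharp$ is bounded in $L^{8N/\theta}$. Therefore $\|v^\sharp\|_{L^2(\mathcal B_r)}\le Cr^{N/2-\theta/8}$.

Let $\Pi$ be the projection onto $[r^a(x_0),r^b(x_0)]$. In $\mathcal B_r$ we have $|u-\Pi(\mu)|\le Cr^\theta$, and the oscillations of $\delta,w_0,u_0$ are at most $Cr^\beta$. Lemma 3.1 now yields (4.4) with $\|E\|^2_{L^2(\mathcal B_r)}\le Cr^{N+2\beta}$. Hence
$$\Phi(\rho)\le C(\rho/r)^{N+2\beta_0}\Phi(r)+Cr^{N+2\beta},\qquad\rho\le r\le r_0 .$$
The iteration lemma and Campanato's theorem [17, Ch. III] give $\Phi(\rho)\le C\rho^{N+2\beta}$ and $|\mu|_\beta\le C$. This bounds $|u|_\beta$. □

We turn to the $L^s$-estimate. The following consequence of Burkholder's inequality will be used [5, Theorem 1.5]:

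**(R4)** If a real symmetric matrix $S$ has its eigenvalues in $[-k,k]$, then the multiplier $S\xi\cdot\xi/|\xi|^2$ has norm at most $k(s-1)$ in $L^s(\mathbb R^N)$, $2\le s<\infty$.

**LEMMA 4.3** *Let $2\le s<\infty$. Suppose that the symbol of $L$ takes values in $[m_1,m_2]$, where $m_2>0$ and $m_1>(1-2/s)^2m_2$. If $d,e\in L^s(\mathbb R^N)$ and $de\ge0$, then*
$$\|d\|_s\le C\|Ld+e\|_s .$$
*The constant is uniform on compact sets of such pairs $A,B$.* ◇

**Proof** Put $\kappa=\sqrt{m_1m_2}$, $U=\kappa d+e$ and $V=\kappa d-e$. Since $de\ge0$, we have $|V|\le|U|$ and $\kappa|d|\le|U|$. Moreover,
$$U=(\kappa+L)^{-1}(\kappa-L)V+2\kappa(\kappa+L)^{-1}(Ld+e).$$
The second operator is bounded by Mikhlin's theorem. The first has the symbol
$$\frac{(\kappa A-B)\xi\cdot\xi}{(\kappa A+B)\xi\cdot\xi}\in[-k,k],\qquad k=\frac{\sqrt{m_2}-\sqrt{m_1}}{\sqrt{m_2}+\sqrt{m_1}} .$$
A linear change of variables turns the denominator into $|\xi|^2$ and preserves multiplier norms. By (R4), the norm is at most $k(s-1)$. The hypothesis says exactly that $k(s-1)<1$, so this term can be absorbed. □

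Let $m_0=\min\{u_0-r^a,\,r^b-u_0\}$.

**PROPOSITION 4.4** *If (AC) and (PC$_s$) hold, there exist $\tau\in(0,\alpha/4]$ and $C$ such that*
$$\|d\|_s\le C\|\mathcal Kd+e\|_s \tag{4.5}$$
*for all $d,e\in L^s(\Omega)$ with $de\ge0$, $d=0$ on $\{|w_0|>\tau\}$ and $e=0$ on $\{m_0>\tau\}$.* ◇

**Proof** Choose $\tau$ so that the pinching inequality holds on the compact set $\{|w_0|\le2\tau,\ m_0\le2\tau\}$. For small $r$, each ball of an $r$-cover then satisfies
$$\|\varphi_id\|_s\le C\|L(\varphi_id)+\varphi_ie\|_s, \tag{4.6}$$
with $C$ independent of $i$ and $r$. Indeed, if $|w_0(x_i)|>2\tau$, then $\varphi_id=0$. Otherwise $M(x_i)\ge\frac\gamma2I$, by (4.2). If in this case $m_0(x_i)>2\tau$, then $\varphi_ie=0$, and $L^{-1}$ is bounded by Mikhlin's theorem. In the remaining case Lemma 4.3 applies.

Suppose that (4.5) fails. Take admissible pairs with $\|d_n\|_s=1$ and $\mathcal Kd_n+e_n\to0$ in $L^s$. Multiplying by $d_n$ and using (AC), we get $\|d_n\|_2\to0$. Hence $d_n\rightharpoonup0$ in $L^s$. By (4.6) and Corollary 3.2(a),
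$$\|\varphi_id_n\|_s\le Cr^{\theta/4}\|d_n^\sharp\|_{L^s(\mathcal B_r(x_i))}+o(1).$$
Summing the $s$-th powers and letting $n\to\infty$ gives $1\le Cr^{s\theta/4}$. This is false for small $r$. □

## 5 Stability for nonlinear problems: sufficiency

**THEOREM 5.1** *Let $2\le s<\infty$. If (A1)–(A3), (AC) and (PC$_s$) hold, then (LC$_s$) holds.* ◇

**Proof** Take $\beta,R$ from Proposition 4.2 and $\tau,C$ from Proposition 4.4. Choose $\rho<\tau$ so small that:

- the quantities $o(1)$ in Lemma 2.1, for the exponents $2$ and $s$, are at most $\min\{\frac12,\frac\gamma4,\frac1{2C}\}$;
- $2\rho\|\omega\|_\infty\le\alpha/4$;
- for $u\in\mathcal U^R_\rho$ and $\|h-h_0\|+|g|_\sigma\le\rho$,
$$\|\mathcal G(u,h)-g-w_0\|_\infty+\|\omega(u-u_0)\|_\infty<\tau. \tag{5.1}$$

*Existence.* By interpolation, the set $X=\{u\in\mathcal U\mid|u|_\beta\le R,\ \|u-u_0\|_2\le\rho'\}$ lies in $\mathcal U^R_{\rho/2}$ for small $\rho'$. It contains $u_0$ and is complete in the $L^2$-metric. Define
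$$\Psi(u)=\mathcal S\big(g+w_0+\mathcal K(u-u_0)-\mathcal G(u,h)\big).$$
Let $(h,g)$ be close to $(h_0,0)$. By (2.8) and Proposition 4.2, $|\Psi(u)|_\beta\le R$. By (2.9) and (4.3), $\Psi$ has Lipschitz constant $\frac12$ in $L^2$. Also $\|\Psi(u_0)-u_0\|_2\le\rho'/2$.

Thus $\Psi$ has a fixed point $\bar u\in X$, which satisfies
$$g-\mathcal G(\bar u,h)-\omega(\bar u-u_0)\in\mathcal N(\bar u).$$
By (5.1), the left side has the sign of $-w_0$ on $\{|w_0|>\tau\}$. So $\bar u=u_0$ there. Consequently $\omega(\bar u-u_0)=0$, and $u_{h,g}:=\bar u$ is stationary.

*Uniqueness and optimality.* Put $\bar w=\mathcal G(\bar u,h)-g$. Let $u\in\mathcal U_\rho$ and $v=u-\bar u$. Since $|\bar w|\ge\alpha/4$ where $\omega>0$,
$$(\bar w,v)=\int_\Omega|\bar w||v|\ge\int_\Omega\omega v^2. \tag{5.2}$$
By (2.10) and (4.1), for $0\le t\le1$,
$$(\mathcal G(\bar u+tv,h)-g,\,v)\ge t\,\tfrac\gamma4\|v\|_2^2 .$$
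If $u$ is stationary, the left side is nonpositive at $t=1$, so $u=\bar u$. Integration in $t$ shows that $\bar u$ minimizes the cost on $\mathcal U_\rho$.

*Lipschitz estimate.* For two parameter values let $u',u''$ be the solutions. Put $d=u'-u''$ and $e=g'-\mathcal G(u',h')-g''+\mathcal G(u'',h'')$. Monotonicity of $\mathcal N$ gives $de\ge0$. We have seen that $d=0$ on $\{|w_0|>\tau\}$. Since $\rho<\tau$, both controls are free on $\{m_0>\tau\}$, so $e=0$ there. By Lemma 2.1,
$$\|\mathcal Kd+e\|_s\le\|g'-g''\|_s+C'\|h'-h''\|+\tfrac1{2C}\|d\|_s .$$
Now (4.5) gives (2.7). □

Applying (R1) and (R2) to the differences of states and of adjoint states, we obtain:

**COROLLARY 5.2** *Under the same assumptions, (2.7) also holds for the states and adjoint states in the norm $\|\cdot\|_{1,s}$, and in $L^\infty(Q)$ if $s>N$. For $N=2$, (AC) alone provides such an $s$. For $N=3$, it suffices that in addition $\lambda_+<9\lambda_-$ on $Z$.* ◇

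The next result compares $u_{h,g}$ with all feasible controls, however rough. Write $\mathcal J_0=\mathcal J_{h_0,0}$.

**THEOREM 5.3** *Let (A1)–(A3) and (AC) hold. Suppose that, for some $\gamma_0>0$,*
$$\mathcal J_0(u)\ge\mathcal J_0(u_0)+\gamma_0\|u-u_0\|_2^2\quad\text{for all }u\in\mathcal U. \tag{5.3}$$
*Then there is $\gamma_1>0$ such that, for $(h,g)$ near $(h_0,0)$,*
$$\mathcal J_{h,g}(u)\ge\mathcal J_{h,g}(u_{h,g})+\gamma_1\|u-u_{h,g}\|_2^2\quad\text{for all }u\in\mathcal U .$$
*In particular, $u_{h,g}$ is the unique global solution of (P$_{h,g}$).* ◇

**Proof** Suppose not. Omitting the index, we obtain sequences $(h,g)\to(h_0,0)$, $\bar u=u_{h,g}$ and $u=\bar u+v\in\mathcal U$, with $\varepsilon=\|v\|_2>0$ and
$$\mathcal J_{h,g}(u)-\mathcal J_{h,g}(\bar u)\le o(\varepsilon^2). \tag{5.4}$$
By (R1), $\mathcal J_{h,g}\to\mathcal J_0$ uniformly on $\mathcal U$. Hence (5.3) gives $\varepsilon\to0$. Let $\Delta\to0$ be the sum of $\varepsilon$, $\|h-h_0\|$ and the $L^\infty$-distances of $\bar u,\bar w,\bar y,\bar p,\nabla\bar y,\nabla\bar p$ from their reference values.

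*Splitting of the control.* Divide $(\Delta^{1/3},\Delta^{1/6}]$ into $\lceil|\log\Delta|^{1/2}\rceil$ intervals with equal ratios of endpoints. One of them, $(\tau_1,\tau_2]$, satisfies
$$\int_{\{\tau_1<|v|\le\tau_2\}}v^2=o(\varepsilon^2),\qquad\tau_2\to0,\qquad\tau_1=o(\tau_2),\qquad\Delta=o(\tau_2^2).$$
Let $S=\{|v|>\tau_2\}$, so that $|S|\le\varepsilon^2/\tau_2^2$. Put
$$v_1=v1_{\Omega\setminus S},\qquad v_2=(u-u_0)1_S,\qquad u_2=u_0+v_2\in\mathcal U .$$
Then $\|v-v_1-v_2\|_2=o(\varepsilon)$ and $\|u-u_2\|_\infty\to0$.

Let $z,q$ solve (2.4) for $v_1$. The part of $v_1$ with $|v|>\tau_1$ is $o(\varepsilon)$ in $L^2$. The rest has $L^4$-norm at most $(\tau_1\varepsilon)^{1/2}$. Therefore
$$\|1_Sv_1^\sharp\|_2\le o(\varepsilon)+C|S|^{1/4}(\tau_1\varepsilon)^{1/2}=o(\varepsilon). \tag{5.5}$$

*Splitting of the state.* Let $Y=y-\bar y$, and let $y_0+Y_2$ be the state of $(u_2,h_0)$. Then
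$$\begin{aligned}Y_t-\operatorname{div}(u\nabla Y+v\nabla\bar y)+cY&=b:=a(\bar y,\bar u,h)-a(\bar y,u,h),\\ (Y_2)_t-\operatorname{div}(u_2\nabla Y_2+v_2\nabla y_0)+c_2Y_2&=b_2:=a(y_0,u_0,h_0)-a(y_0,u_2,h_0),\end{aligned}$$
where $c,c_2$ are means of $a_y$. By (R1), $Y$ and $Y_2$ are $O(\varepsilon)$ in $\|\cdot\|_{1,2}$ and $o(1)$ in $L^\infty$. Hence $c-c_2\to0$ uniformly. Outside $S$, the differences $u-u_0$, $c-a_y^0$ and $c_2-a^0_y$ tend to zero uniformly. Also $b-b_2+a^0_uv_1=o(1)|v|$ pointwise; on $S$ this holds because the left side is $O(\Delta)$.

The function $Y-z-Y_2$ solves (2.2) with $k=u$ and
$$\begin{aligned}F&=(u-u_0)\nabla z+(u-u_2)\nabla Y_2+v\nabla\bar y-(v_1+v_2)\nabla y_0,\\ f&=(a^0_y-c)z+(c_2-c)Y_2+b-b_2+a^0_uv_1 .\end{aligned}$$
By (5.5), both are $o(\varepsilon)$ in $L^2$. Thus $\|Y-z-Y_2\|_{1,2}=o(\varepsilon)$.

*Splitting of the cost.* Write (2.3) for the pair $u,\bar u$ at $(h,g)$ and for the pair $u_2,u_0$ at $(h_0,0)$. The two matrices $\Theta$ differ by $o(1)$ uniformly. Outside $S$, they tend uniformly to $\frac12D^2\mathcal H^0$. Moreover,
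$$(\bar w,v1_S)-(w_0,v_2)=O(\Delta|S|)=o(\varepsilon^2).$$
Inserting the two splittings and using (2.6) and (5.5), we obtain
$$\mathcal J_{h,g}(u)-\mathcal J_{h,g}(\bar u)=\mathcal J_0(u_2)-\mathcal J_0(u_0)+(\bar w,v_1)+\tfrac12(v_1,\mathcal Kv_1)+I+o(\varepsilon^2),$$
where
$$I=\int_Q\big[(\mathcal H^0_{yy}z+\mathcal H^0_{yu}v_1)Y_2-v_1\nabla p_0\cdot\nabla Y_2\big].$$
Test the equation for $q$ with $Y_2$, and that for $Y_2$ with $q$. In view of (5.5),
$$I=\int_Q\big[b_2q+(a^0_y-c_2)Y_2q-v_2\nabla(y_0+Y_2)\cdot\nabla q\big]=o(\varepsilon^2).$$
By (5.3), (5.2) and (4.1), the increment of the cost is at least
$$\gamma_0\|v_2\|_2^2+\tfrac\gamma4\|v_1\|_2^2-o(\varepsilon^2).$$
Since $\|v_1\|_2^2+\|v_2\|_2^2=\varepsilon^2+o(\varepsilon^2)$, this contradicts (5.4). □

## 6 Stability for nonlinear problems: necessity

In this section $h=h_0$ is fixed and omitted. Call $(u,w)$ a *complementary pair* if $u\in\mathcal U$ and $-w\in\mathcal N(u)$. Then $u$ is stationary for $g=\mathcal G(u)-w$.

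Suppose that (LC$_s$) holds. Consider complementary pairs which are bounded in $C^\theta$ and tend uniformly to $(u_0,w_0)$. By Lemma 2.1, the corresponding $g$ are bounded in $C^\theta$ and tend uniformly to zero. Hence $|g|_\sigma\to0$, and eventually
$$u=u_g\qquad\text{with }g=\mathcal G(u)-w. \tag{6.1}$$

As in [14, 22], we first perturb the problem so that the weakly active constraints become inactive. The Fredholm argument of [22] is replaced by interpolation.

**LEMMA 6.1** *If (LC$_s$) holds for some $2\le s<\infty$, then (AC) holds.* ◇

**Proof** Choose a small $\alpha>0$ for which $\{|w_0|=\alpha\}$ has measure zero. Let $D=\{x\in\Omega\mid|w_0|<\alpha\}$, and put
$$\hat w=\operatorname{sign}(w_0)(|w_0|-\alpha)_+,\qquad\hat u=u_0+(\alpha-|w_0|)_+\Big(\frac{r^a+r^b}2-u_0\Big). \tag{6.2}$$
This pair is complementary, and $r^a<\hat u<r^b$ in $D$. For small $\alpha$ we have $\hat u=u_{\hat g}$ by (6.1). We may also assume that the quantities $o(1)$ in (2.9) and (2.10) are at most $1/(4\ell)$ near $\hat u$. Let $\mathcal K_D=1_D\mathcal K1_D$.

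For $v\in C_c^\infty(D)$ and small $\tau$, the control $\hat u+\tau v$ is feasible, and $(\hat w,v)=0$. Local optimality and (2.10) give
$$\mathcal K_D\ge-\tfrac1{4\ell}\quad\text{in }L^2(D). \tag{6.3}$$

Next let $f\in C_c^\infty(D)$. Put $u_\tau=u_{\hat g+\tau f}$, $w_\tau=\mathcal G(u_\tau)-\hat g-\tau f$ and $v_\tau=(u_\tau-\hat u)/\tau$. By (2.7) and (2.9),
$$\|v_\tau\|_s\le\ell\|f\|_s,\qquad\|\mathcal Kv_\tau-f-(w_\tau-\hat w)/\tau\|_s\le\tfrac14\|f\|_s .$$
Owing to the Hölder bound, $(u_\tau,w_\tau)\to(\hat u,\hat w)$ uniformly. So $w_\tau=\hat w=0$ on any compact subset of $D$, and $v_\tau=0$ on any compact subset of $\{|w_0|>\alpha\}$, once $\tau$ is small. A weak limit $v$ of $v_\tau$ therefore belongs to $L^s(D)$ and satisfies
$$\|v\|_s\le\ell\|f\|_s,\qquad\|\mathcal K_Dv-f\|_s\le\tfrac14\|f\|_s .$$

By density and iteration, every $f\in L^s(D)$ has a preimage of norm at most $2\ell\|f\|_s$. Since $\mathcal K_D$ is symmetric with dense range in $L^2(D)$, it is injective. Its inverse is symmetric and has norm at most $2\ell$ in $L^s(D)$. By duality and the Riesz–Thorin theorem, the same bound holds in $L^2(D)$.

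The spectrum of $\mathcal K_D$ thus avoids $(-\frac1{2\ell},\frac1{2\ell})$. Together with (6.3), this gives $\mathcal K_D\ge\frac1{2\ell}$, which is (AC). □

We now construct the variations which detect the pinching condition. For $0<m_1<m_2$, put
$$K=\sqrt{m_2/m_1},\qquad\kappa=\sqrt{m_1m_2},\qquad s_K=\frac{2K}{K-1}=\frac2{1-\sqrt{m_1/m_2}} .$$

**LEMMA 6.2** *Let $O'\subset O\subset\Omega$ be nonempty open sets. Suppose that $m_1$ and $m_2$ lie within distance $\eta\ge0$ of $[\lambda_-(x),\lambda_+(x)]$ for all $x\in O$. Let $\varphi$ be measurable with $1_{O'}\le\varphi\le1_O$, and put $f=2(\mathcal K\varphi+\kappa\varphi)$.*

*For each integer $J\ge1$ and each $2\le s<\infty$ there exist bounded functions $d,e$, vanishing outside $O$, with $de=0$ and*
$$\|\mathcal Kd+e-f\|_s\le\big(CJ^{1-s_K/s}+C_J\,\eta\big)|O|^{1/s}. \tag{6.4}$$
*Moreover, there are disjoint sets $S_1,\dots,S_J\subset O'$ such that*
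$$cj\le d\le Cj\ \text{ on }S_j,\qquad|S_j|\ge c\,j^{-1-s_K}|O'|. \tag{6.5}$$
*The positive constants do not depend on $O,O',\varphi$, and only $C_J$ depends on $J$.* ◇

**Proof** Put $t_j=2+(K-1)(j-1)$. Consider a random walk $(X,Y)$ in the plane, starting at $(2,2)$. Its $j$-th stage begins at $(t,t)$, $t=t_j$, and consists of two moves.

1. With probability $t/(t+K)$, go to $(t+K,\,t-1)$. Otherwise go to $(0,\,t+t/K)$ and stop.
2. From $(t+K,\,t-1)$, go to $(t_{j+1},t_{j+1})$ with probability $(t-1)/(t-1+K)$. Otherwise go to $(t+K+(t-1)/K,\,0)$ and stop.

Both moves have mean zero, and in move $i$ the increments satisfy $m_i\,\Delta X+\kappa\,\Delta Y=0$.

Let $\pi_j$ be the probability of reaching $(t_j,t_j)$. Then $\pi_{j+1}/\pi_j=1-s_K/j+O(j^{-2})$, so $\pi_j$ is comparable to $j^{-s_K}$. The walk stops on the axis $Y=0$ in stage $j$ with probability comparable to $j^{-1-s_K}$, and then $X$ is comparable to $j$.

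We realize the first $J$ stages by simple functions $X,Y$ on $O$, and put $d=\varphi X$, $e=\kappa\varphi Y$. Initially $X=Y=2$, so that $\mathcal Kd+e=f$.

To perform a move of type $i$, fix $\epsilon>0$. Divide the set on which the walk has not stopped into finitely many pieces, each with a unit vector $\xi$ such that $|M\xi\cdot\xi-m_i|\le\eta+\epsilon$ on it. On each piece, add to $(X,Y)$ the function
$$\zeta(n\xi\cdot x)\,(1,-m_i/\kappa),$$
where $\zeta$ is periodic and takes the two values of $\Delta X$ in the prescribed proportions.

By Corollary 3.2(b), this changes $\mathcal Kd+e$ by at most $C_J(\eta+\epsilon)|O|^{1/s}+o(1)$ in $L^s$, as $n\to\infty$. At the same time, the proportions of the two outcomes, both in $O$ and in $O'$, tend to their probabilities. Taking $\epsilon$ small and each $n$ large, we achieve after $J$ stages
$$\|\mathcal Kd+e-f\|_s\le(J^{1-s_K/s}+C_J\eta)|O|^{1/s},$$
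with all relative measures within a factor $2$ of the probabilities. This gives (6.5).

The product $de$ vanishes except where $X=Y=t_{J+1}$. Set $d=e=0$ there. This changes $\mathcal Kd+e$ by at most $Ct_{J+1}(\pi_{J+1}|O|)^{1/s}$, and (6.4) follows. □

By restriction to disjoint compact sets and mollification, $d$ and $e$ can be approximated in $L^s$ by functions in $C_c^\infty(O)$ with disjoint supports.

Such pairs come from differences of solutions, as follows. Assume (LC$_s$) for some $s$, and let $x_*\in Z$. We treat the case $u_0(x_*)=r^a(x_*)$; the other is symmetric. Take a smooth $0\le\varphi_*\le1$ which equals one near $x_*$ and vanishes where $u_0=r^b$. Let $\hat w$ be as in (6.2), and now put
$$\hat u=u_0-\varphi_*\min\{u_0-r^a,\alpha\}.$$
This pair is complementary, so $\hat u=u_{\hat g}$ for small $\alpha$. On the intersection $O_*$ of $\Omega$ with a small ball around $x_*$, we have $\hat u=r^a$ and $\hat w=0$.

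Let $d,e\in C_c^\infty(O_*)$ have disjoint supports. For small $\tau>0$, the pairs
$$(\hat u+\tau d_+,\ \hat w+\tau e_-)\qquad\text{and}\qquad(\hat u+\tau d_-,\ \hat w+\tau e_+)$$
are complementary. Their parameters $g',g''$ tend to $\hat g$ in $C^\sigma$ as $\tau\to0$. By uniqueness,
$$u_{g'}-u_{g''}=\tau d,\qquad g'-g''=\mathcal G(u_{g'})-\mathcal G(u_{g''})+\tau e. \tag{6.6}$$

**LEMMA 6.3** *If $2\le s<\infty$ and (LC$_s$) holds, then (PC$_s$) holds.* ◇

**Proof** By Lemma 6.1 and (4.2), $M$ is positive definite on $Z$. This settles $s=2$.

Let $s>2$, and suppose that pinching fails at $x_*\in Z$. Then $m_2=\lambda_+(x_*)$ and $m_1=(1-2/s)^2m_2$ belong to $[\lambda_-(x_*),\lambda_+(x_*)]$, and $s_K=s$. For small $\alpha$, relations (6.6), (2.7) and (2.9) give
$$\|d\|_s\le2\ell\,\|\mathcal Kd+e\|_s .$$
By approximation, this holds for all $d,e\in L^s(O_*)$ with $de=0$.

Given $J$, let $O=O'\subset O_*$ be a ball so close to $x_*$ that $C_J\eta\le1$. Apply Lemma 6.2 with $\varphi=1_O$. Since $\|f\|_s\le C|O|^{1/s}$, estimate (6.4) gives $\|\mathcal Kd+e\|_s^s\le C|O|$, with $C$ independent of $J$. On the other hand, (6.5) gives
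$$\|d\|_s^s\ge c\,|O|\sum_{j\le J}j^{-1}.$$
This is a contradiction for large $J$. □

Above the critical exponent, a stronger norm for the perturbations does not restore stability.

**PROPOSITION 6.4** *Let (AC) hold, and let $s_*<s\le\infty$. For each neighborhood of zero in $C^\sigma$ there exists $f\in C^\theta$ such that the quotients $\|u_{g+\tau f}-u_g\|_s/\tau$ are unbounded, as $\tau>0$ and $g$ vary with $g$ and $g+\tau f$ in this neighborhood.* ◇

**Proof** We may assume $s<\infty$. By Theorem 5.1, (LC$_2$) holds. Choose $x_*\in Z$ and numbers $\lambda_-(x_*)<m_1<m_2<\lambda_+(x_*)$ with $s_K<s$. Construct $\hat u$, $\hat g$ and $O_*$ as above, with $\hat g$ interior to the given neighborhood.

Since $\hat u,\hat g\in C^\theta$, conditions (A1)–(A3) hold for the integrand $\psi-\hat gu/T$ and the reference control $\hat u$. Let $\hat{\mathcal K}$ and $\hat M$ be the corresponding operator and matrix. By Lemma 2.1, $\hat M\to M$ uniformly as $\alpha\to0$. For small $\alpha$, Lemma 6.2 therefore applies to $\hat{\mathcal K}$, with $\eta=0$, on some ball $O\subset O_*$. Choose $\varphi\in C_c^\infty(O)$ in that lemma. Then $f=2(\hat{\mathcal K}\varphi+\kappa\varphi)\in C^\theta$ by (R3).

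Suppose that the quotients are bounded by $C_0$, and let $V=\{v\mid\|v\|_s\le C_0\}$. For smooth $d,e$ as in (6.6), estimate (2.9) at $\hat u$ gives
$$g'-g''=\tau(\hat{\mathcal K}d+e)+o(\tau)\quad\text{in }L^2 .$$
The function $(u_{g''+\tau f}-u_{g''})/\tau$ lies in $V$. By (LC$_2$), its $L^2$-distance from $d$ is at most $\ell\|\hat{\mathcal K}d+e-f\|_2+o(1)$. By approximation, the functions $d=d_J$ given by Lemma 6.2 for the exponent $2$ satisfy
$$\operatorname{dist}_{L^2}(d_J,V)\le CJ^{1-s_K/2}\to0. \tag{6.7}$$

By (6.5), there is $J_0$ such that $\|1_Sd_J\|_s\ge C_0+1$ for all $J\ge J_0$, where $S=S_1\cup\dots\cup S_{J_0}$. Put
$$\phi_J=1_S\,d_J^{\,s-1}\big/\|1_Sd_J\|_s^{s-1}.$$
These functions have norm one in $L^{s/(s-1)}$, and they are bounded in $L^\infty$ independently of $J$. For $v\in V$ we have $(d_J-v,\phi_J)\ge1$. This contradicts (6.7). □

**EXAMPLE 6.5** Every finite value of $s_*>2$ occurs at a unique global solution. Let $\phi\in C_c^\infty(\Omega)$ with $\max|\nabla\phi|=1$, and let $\lambda>0$. Take
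$$\chi=0,\qquad a=t\Delta\phi-\phi,\qquad\psi=\tfrac12(y-y_d)^2+\tfrac\lambda2(u-u_d)^2,\qquad u_0=1,\qquad r^b=2 .$$
Then $y_0=t\phi$. The choice $y_d=(t-1)\phi+(T-t)\Delta\phi$ gives $p_0=(T-t)\phi$.

Choose smooth functions $0<r^a\le1$ and $w_0\ge0$ with $w_0(1-r^a)=0$, such that $Z$ contains a point where $|\nabla\phi|=1$. Define $u_d$ by
$$w_0=\lambda T(1-u_d)-\tfrac{T^3}6|\nabla\phi|^2 .$$

For $u=1+v\in\mathcal U$, put $F=\operatorname{div}(v\nabla\phi)$, and let $A_u$ be the Neumann realization of $-\operatorname{div}(u\nabla\,\cdot)$. Then
$$-\int_\Omega v\nabla p_0\cdot\nabla Y\,dx=(T-t)\int_0^t\tau\,\langle F,e^{-(t-\tau)A_u}F\rangle\,d\tau\ge0 .$$
The same holds for $z$, with $A_1$ in place of $A_u$. By (2.3) and (2.6), both (5.3) and (AC) are satisfied. Finally,
$$M=\lambda TI+\frac{T^3}3\nabla\phi\otimes\nabla\phi,\qquad s_*=\frac2{1-(1+T^2/(3\lambda))^{-1/2}} .$$
As $\lambda$ ranges over $(0,\infty)$, $s_*$ ranges over $(2,\infty)$. ◇

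The results combine into the following characterization.

**THEOREM 6.6** *Let (A1)–(A3) hold, and let $2\le s<\infty$. Then (LC$_s$) holds if and only if (AC) holds and*
$$\lambda_-(x)>\Big(1-\frac2s\Big)^2\lambda_+(x)\qquad\text{for all }x\in Z .$$
*Thus, under (AC), the exponents of Lipschitz stability in $[2,\infty)$ form exactly the interval $[2,s_*)$, with $s_*$ given by (1.2). For $s_*<s\le\infty$, the mapping $g\mapsto u_{h_0,g}$ is not Lipschitz continuous from $C^\sigma$ into $L^s$ on any neighborhood of zero. If (AC) and (5.3) hold, then $u_{h,g}$ is the unique global solution of (P$_{h,g}$) for all $(h,g)$ near $(h_0,0)$.* ◇

**Proof** Sufficiency is Theorem 5.1, and necessity follows from Lemmas 6.1 and 6.3. The last two assertions are Proposition 6.4 and Theorem 5.3. □
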